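# Identifying causal cyclic graphs from unknown shift interventions when the hidden confounders change

Claude

*Autonomous unpublished manuscript*

## Abstract

Three environments with unknown shift interventions generically identify a linear cyclic causal model, provided that the hidden confounding never changes. We remove this proviso. On top of arbitrary shared confounding, each environment may have $r$ hidden variables of its own, with unknown generic loadings. The graph on the $p$ observed variables may be dense and cyclic, and only covariances are used.

Let $d=\binom{p-r+1}{2}-p$. Identification is possible if and only if $d\ge1$, and the number of environments it takes is $3\binom p2/d$ up to an additive constant. We determine this number exactly for $r\ge p/2$ and for $r\le(p-3)/8$. For large $p$ we determine it exactly for all but $O(\sqrt p)$ values of $r$, and to within one for the rest. In particular, $m$ environments tolerate changing confounders up to the sharp threshold $r/p=1-\sqrt{3/m}$.

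## 1 Introduction

Feedback and hidden confounding are two of the main obstacles to learning causal structure. Linear cyclic models can be identified from non-Gaussian noise [1] or from experiments with known targets [2]. Rothenhäusler, Heinze, Peters and Meinshausen [3] showed that shifts of unknown location and strength are also enough, even with hidden variables. Their method, backShift, subtracts the covariance matrices of different environments, so that the confounding cancels. This needs the confounding to be the same everywhere and the shifts to be uncorrelated. One batch effect per experiment, or one perturbation that reaches several variables, violates these assumptions.

We study equilibrium observations from the model
$$
x_j=Bx_j+c_j+e_j+\Gamma_jz_j,\qquad j=1,\dots,m. \tag{1}
$$
As in [3], $B\in\mathbb R^{p\times p}$ is the connectivity matrix, $c_j$ is a shift with uncorrelated components, and $e_j$ has an arbitrary covariance that does not depend on $j$. The new term consists of $r_j$ hidden variables $z_j$ with unknown loadings $\Gamma_j\in\mathbb R^{p\times r_j}$. It may be present in every environment. The model of [3] is the case $r_1=\dots=r_m=0$.

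Identification from changing variances is also classical in econometrics, where Rigobon [4] allows common shocks of constant variance. In [5] the confounding may differ between groups, but each group must contain several variance regimes with the same confounding. For acyclic graphs, [6] requires the cross-products of the errors to be uncorrelated with the variables that drive the heteroscedasticity.

The closest work on changing confounders is that of Taeb et al. [7]. They perturb hidden variables with fixed loadings in an acyclic model. They assume either a sparse graph with few hidden variables or approximate knowledge of the perturbations. Xu et al. [8] treat acyclic graphs whose confounding changes in structured ways, such as rescaling, masking or hard interventions. Neither paper covers (1). Our results do not contain theirs either, since their structures are not generic in (1).

Study-specific loadings appear in multi-study factor analysis [9], which has no unknown matrix $B$. For a single covariance matrix, factor analysis is generically identifiable below the Ledermann bound [10, 11]. The degrees of freedom in that bound turn out to measure what one environment contributes to identifying $B$.

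Our proofs borrow several ideas. Counting dimensions separately for each rank of a quadratic form follows [12]. The induction in Appendix B.3 is in the spirit of the Horace method [13]. Comparing tangent spaces to pass from local to global uniqueness is familiar from rigidity theory and tensor decomposition [14, 15].

Section 2 gives the assumptions and a population criterion. Section 3 states the results and Section 4 evaluates them in an example. All proofs are in the Appendix.

## 2 Method

### 2.1 Notation

Let $p\ge2$ and $0\le r_j<p$. Write $\Sigma_j=\operatorname{Cov}(x_j)$, $D_j=\operatorname{Cov}(c_j)$ and $L_j=\Gamma_j\Gamma_j^T$. A symbol without the index $j$ denotes the whole tuple. Put
$$
N=\binom p2,\qquad q_j=p-r_j,\qquad d_j=\binom{q_j+1}{2}-p .
$$
Thus $d_j$ is the number of degrees of freedom of a factor model with $r_j$ factors, and $d_j=N$ if $r_j=0$. When all $r_j$ are equal we write $r,q,d$.

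### 2.2 Assumptions

- **(A)** The diagonal of $B$ is zero and $I-B$ is invertible. The product of the entries of $B$ along any directed cycle has absolute value less than one.
- **(B)** The vectors $c_j,e_j,z_j$ are mutually uncorrelated, $\operatorname{Cov}(z_j)=I$, and $\operatorname{Cov}(e_j)=\Sigma_e$ for all $j$.
- **(C)** Each $D_j$ is diagonal.

These are assumed throughout. For statements of non-identifiability we also take $\Sigma_e$ to be positive definite.

We call $B$ *identifiable* if every model (1) satisfying (A)–(C), with the same $r_j$ and the same covariances $\Sigma_j$, has the same connectivity matrix. For centred Gaussian data this is identifiability from the distributions.

### 2.3 Population method

The assumptions give
$$
(I-B)\Sigma_j(I-B)^T=\Sigma_e+D_j+L_j .
$$
In place of exact joint diagonalization, we look for $B'$ satisfying (A), a symmetric matrix $F$ and diagonal matrices $\Lambda_j$ such that
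$$
\operatorname{rank}\big((I-B')\Sigma_j(I-B')^T-F-\Lambda_j\big)\le r_j\quad\text{for all }j. \tag{2}
$$
Whenever we prove identifiability, we show that every solution of (2) has $B'=B$ and residuals $L_j$. The shift variances are then determined up to an offset common to all environments. If all $r_j$ are equal, their value need not be known, because $B$ is the unique minimizer of the largest rank in (2).

## 3 Identifiability

For $k\ne l$, consider the points $P_j^{kl}=\big((D_j)_{kk},(D_j)_{ll}\big)$ in the plane. The main theorem of [3] can be stated as follows.

> **Theorem 1 of [3].** Let all $r_j=0$. Then $B$ is the only $B'$ satisfying (A) for which all $(I-B')(\Sigma_j-\Sigma_{j'})(I-B')^T$ are diagonal if and only if, for all $k\neq l$, the points $P_1^{kl},\dots,P_m^{kl}$ do not lie on one line.

Our first result imposes this condition on every triple of environments.

- **(D)** For all $k\ne l$, no three of the points $P_1^{kl},\dots,P_m^{kl}$ lie on one line.

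Define
$$
\kappa_j=N\ \text{ if }r_j=0,\qquad \kappa_j=\min\{d_j,\ p(q_j-2)/4\}\ \text{ if }r_j\ge1 .
$$
Since $4d_j-p(q_j-2)=2q_j(q_j+1)-p(q_j+2)$, we have $\kappa_j=d_j$ whenever $r_j\ge p/2$.

**Theorem 1.** *Let $m\ge3$ and all $d_j\ge1$. Fix any $B$ and $\Sigma_e$, and any $D$ satisfying (D).*

*(i) If $\sum_j\kappa_j>3N$, then $B$ is identifiable for almost every $\Gamma$.*

*(ii) Suppose that all $r_j\ge p/2$. Then $B$ is identifiable for almost every $\Gamma$ if and only if*
$$
\sum_{j=1}^m d_j>3\binom p2 .
$$

In this range, environment $j$ is worth the fraction $d_j/N$ of an environment without changing confounders, and the total must exceed three. Equality is enough in [3], but not here.

The second result shows that the same count governs smaller ranks.

**Theorem 2.** *Let all $d_j\ge1$, and fix any $B$ and $\Sigma_e$. The following hold for almost every $(D,\Gamma)$.*

*(i) If $\sum_jd_j<3N$, then $B$ is not identifiable.*

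*(ii) If $r_j\le\big(1-\sqrt{3/m}\big)p-7\sqrt p$ for all $j$, then $B$ is identifiable.*

*(iii) If $m=4$ and $p\ge2\sum_jr_j+3$, then $B$ is identifiable.*

Let $m^*(p,r)$ be the least number of environments, each with $r$ hidden variables of its own, for which $B$ is identifiable for almost every $(D,\Gamma)$. By [3], $m^*(p,0)=3$.

**Corollary 3.** *Let $r\ge1$. If $d\le0$, no number of environments suffices. If $d\ge1$, the following hold.*

*(i) $3N/d\le m^*\le 3N/d+4+6/(q-2)$.*

*(ii) $m^*=\lfloor3N/d\rfloor+1$ if $r\ge p/2$, and $m^*=4$ if $r\le(p-3)/8$.*

*(iii) For all sufficiently large $p$ and all $r$, $m^*\in\{\lceil3N/d\rceil,\lceil3N/d\rceil+1\}$. The first value is correct for all but $O(\sqrt p)$ values of $r<p/2$.*

*(iv) Fix $m\ge3$ and let $p\to\infty$ with $r/p\to\gamma$. Then $m$ environments eventually suffice if $\gamma<1-\sqrt{3/m}$, and eventually fail if $\gamma>1-\sqrt{3/m}$.*

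Three environments therefore do not tolerate even one changing confounder. Four environments tolerate about $0.134\,p$ of them in each environment when $p$ is large.

## 4 Numerical illustration

The table evaluates the results for $p=100$.

| $r$ | 0 | 12 | 25 | 50 | 80 | 86 | 87 |
|---|---|---|---|---|---|---|---|
| $d$ | 4950 | 3816 | 2750 | 1175 | 110 | 5 | −9 |
| $3N/d$ | 3 | 3.89 | 5.4 | 12.64 | 135 | 2970 | – |
| $m^*$ | 3 | 4 | 6 to 9 | 13 | 136 | 2971 | $\infty$ |

The columns $r=80$ and $r=86$ use the equality case of Theorem 1(ii). The column $r=25$ shows the gap that remains at moderate $p$.

## 5 Conclusion

Unknown shift interventions identify a cyclic causal model even when the confounding is different in every environment. The cost is an explicit number of additional environments. The exact value of this number remains open for some $r$ between $(p-3)/8$ and $p/2$. Our results concern population covariances, and we do not give an efficient algorithm for (2).

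# Appendix

## A Identifiability – Proof of Theorem 1

All sets whose dimensions we count are semialgebraic. We use their standard properties [16]: they split into finitely many smooth manifolds, taking closures preserves dimension, and dimensions of base and fibre add. Put
$$
h(\rho)=N-\binom{p-\rho}{2},\qquad f_q(\rho)=\sum_{0\le i<\rho/2}\max(q-i,0).
$$
The symmetric matrices of rank $\rho$ form a manifold of dimension $h(\rho)+\rho$. If the columns of $K$ span the kernel of such a matrix, the tangent space there is $\{H:K^THK=0\}$.

Let $\mathcal R$ be the manifold of symmetric tuples $L$ with $\operatorname{rank}L_j=r_j$. A null subset of $\mathcal R$ corresponds to a null set of loadings $\Gamma$. Write $\delta_k=((D_j)_{kk})_j$. Condition (D) says that, for $k\ne l$, the vectors $\mathbf 1,\delta_k,\delta_l$ are linearly independent on any three environments.

### A.1 Reduction

Transform a solution of (2) by congruence with $A=(I-B)(I-B')^{-1}$, and absorb $\Sigma_e$ into the common term. This gives
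$$
D_j+L_j=F+A\Lambda_jA^T+L_j',\qquad\operatorname{rank}L'_j\le r_j, \tag{3}
$$
with $A$ invertible, $F$ symmetric and $\Lambda_j$ diagonal. We call any such $(A,F,\Lambda,L')$ a *competitor*, and set
$$
Z_j=F+A\Lambda_jA^T-D_j . \tag{4}
$$
For a competitor, $Z_j=L_j-L'_j$.

If $Z=0$, then $I-B'$ diagonalizes the covariance differences of the model with $\Gamma$ removed. Theorem 1 of [3] then gives $B'=B$. To prove identifiability it is therefore enough to show that every competitor has $Z=0$. This statement involves neither $B$ nor $\Sigma_e$.

### A.2 Dimension bounds

**Lemma 4.** *Let $M$ and $Z$ be symmetric $p\times p$ matrices, with $\operatorname{rank}Z=\rho$.*

*(a) The diagonal $\Lambda$ with $\operatorname{rank}(M+\Lambda)=\rho$ form a set of dimension at most $\rho$.*

*(b) The $p\times q$ matrices $K$ with $K^TZK=0$ form a set of codimension at least $f_q(\rho)$.*

*(c) Among symmetric $L$ of rank $r=p-q$, those with $\operatorname{rank}(L-Z)\le r$ form a set of codimension at least $f_q(\rho)$.*

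*Parts (a) and (b) also hold over $\mathbb C$.*

*Proof.* (a) Let $v_1,\dots,v_p$ be the rows of a kernel basis of $M+\Lambda$. A tangent vector to the set satisfies $\sum_k\dot\Lambda_{kk}v_kv_k^T=0$. Some $p-\rho$ of the $v_k$ are independent, and then so are their matrices $v_kv_k^T$. This leaves at most $\rho$ dimensions.

(b) Modulo $\ker Z$, the columns of $K$ span an isotropic subspace of some dimension $a\le\min(q,\rho/2)$. Such subspaces form a set of dimension at most $a(\rho-a)-\binom{a+1}2$, and choosing the columns inside one adds $aq$. Subtracting from $\rho q$, the codimension is at least
$$
\sum_{i=0}^{a-1}(q-i)+(\rho-2a)(q-a).
$$
Read this as a sum of $\rho-a\ge\rho/2$ terms, indexed from zero. Term $i$ is at least $\max(q-i,0)$, which proves (b).

(c) Put $K=\ker L$ and $K'=\ker(L-Z)$. Work on a smooth piece of the set on which $q'=\dim K'\ge q$ and $c=\dim(K\cap K')$ are constant. Note that $K\cap K'=K\cap\ker Z$.

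A tangent vector $H$ vanishes as a bilinear form on $K\times K$ and on $K'\times K'$. The second requirement adds $\binom{q'+1}2-\binom{c+1}2$ conditions to the first. Together they involve only the restriction of $H$ to $K+K'$, and they imply $H(K\cap K')\subset(K+K')^\perp$.

Differentiating $Ly=0$ along a curve with $y\in K\cap\ker Z$ gives the further requirement
$$
H(K\cap K')\subset L(\ker Z).
$$
The space $L(\ker Z)$ has dimension $p-\rho-c$. It lies in the ranges of both $L$ and $L-Z$, and hence in $(K+K')^\perp$. Its codimension there is $\varepsilon=\rho-q-q'+2c\ge0$. We obtain $c\varepsilon$ further independent conditions, so the codimension is at least
$$
q'+(q'-1)+\dots+(c+1)+\varepsilon c .
$$
This sum has $q'-c+\varepsilon$ terms. That is at least $\rho/2$, because $\rho=(q-c)+(q'-c)+\varepsilon$. Again term $i$ is at least $\max(q-i,0)$. ∎

The next lemma has to cover competitors whose own shift variances violate (D).

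**Lemma 5.** *Assume (D). Let $\mathcal Z_\rho$ be the set of tuples (4) with $\operatorname{rank}Z_j=\rho_j$, as $(A,F,\Lambda)$ varies. For any numbering of the environments,*
$$
\dim\mathcal Z_\rho\le h(\rho_1)+h(\rho_2)+h(\rho_3)+\sum_{j=1}^m\rho_j .
$$

*Proof.* First consider only $j=1,2,3$, and put $\lambda_i=((\Lambda_j)_{ii})_j\in\mathbb R^3$. Fix the set $I_0=\{i:\lambda_i\in\mathbb R\mathbf 1\}$. The parameters $(A,F,\Lambda_1,\Lambda_2,\Lambda_3)$ with this $I_0$ form a manifold of dimension $3\binom{p+1}2+2p-2|I_0|$.

Near a point with the prescribed ranks, the rank conditions are $\sum_{j\le3}\binom{p-\rho_j+1}{2}$ smooth equations. A dependency among their differentials is a triple of symmetric matrices $Q_j$ with $Q_jZ_j=0$ such that $\sum_j\operatorname{tr}(Q_j\dot Z_j)=0$ in every direction. We show that these dependencies span at most $|I_0|$ dimensions.

Varying $F$, $A$ and the $\lambda_i$ with $i\notin I_0$ gives
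$$
\sum_jQ_j=0,\qquad\sum_jQ_jA\Lambda_j=0,\qquad(A^TQ_jA)_{ii}=0\quad(i\notin I_0). \tag{5}
$$
By (4), the first two equations and $Q_jZ_j=0$ imply $\sum_jQ_jD_j=0$. Hence the vector $((Q_j)_{kl})_j$ is orthogonal to $\mathbf 1$, $\delta_k$ and $\delta_l$. By (D), each $Q_j$ is diagonal. Moreover, $s_k=((Q_j)_{kk})_j$ lies on the line orthogonal to $\mathbf 1$ and $\delta_k$.

Fix $i\notin I_0$. The second equation in (5) reads $A_{ki}\langle s_k,\lambda_i\rangle=0$. If $A_{ki}s_k\ne0$, it follows that $\operatorname{span}(\mathbf 1,\lambda_i)=\operatorname{span}(\mathbf 1,\delta_k)$. By (D), this happens for at most one $k$. The third equation reads $\sum_kA_{ki}^2s_k=0$, so it happens for none.

Thus $s_k\neq0$ only if row $k$ of $A$ is supported in $I_0$. An invertible matrix has at most $|I_0|$ such rows, which proves the bound on the dependencies.

The parameters satisfying the three rank conditions therefore have dimension at most $2p+\sum_{j\le3}(h(\rho_j)+\rho_j)$. By Lemma 4(a), applied after congruence with $A^{-1}$, each further $\Lambda_j$ adds at most $\rho_j$. Finally, $Z$ is unchanged under
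$$
(A,F,\Lambda_j)\mapsto\big(AT,\ F-AMA^T,\ T^{-1}(\Lambda_j+M)T^{-1}\big)
$$
for diagonal $M$ and invertible diagonal $T$. This removes $2p$ dimensions. ∎

If $r_j\ge1$ and $d_j\ge1$, then $q_j\ge3$. Hence $0<\kappa_j\le N$ for all $j$.

**Lemma 6.** *Let $r\ge1$, $d\ge1$ and $\kappa=\min\{d,p(q-2)/4\}$. Then*
$$
f_q(\rho)-\rho\ge\kappa\,h(\rho)/N\qquad(0\le\rho\le p).
$$
*If $r\ge p/2$, the inequality is strict for $0<\rho<p$.*

*Proof.* We have $h(\rho)/N=\rho(2p-1-\rho)/(p(p-1))\le1$. The case $\rho=0$ is trivial. For $\rho=1$, use $q-1>2\kappa/p$. For $\rho\ge2q-1$, the left side equals $d+p-\rho$.

Let $2\le\rho\le\min(2q-2,p)$. Then $f_q(\rho)=b(2q+1-b)/2$ with $b=\lceil\rho/2\rceil$. This expression increases in $b\in[0,q]$, so $f_q(\rho)-\rho\ge\rho(4q-6-\rho)/8$. It suffices to check the affine function
$$
\ell(\rho)=\frac{4q-6-\rho}{8}-\kappa\,\frac{2p-1-\rho}{p(p-1)}
$$
at the two endpoints. At the left endpoint, $\ell(2)>(q-2)/2-2\kappa/p\ge0$. At the right endpoint there are two cases.

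- If $2q-2\ge p$, then $\ell(p)\ge(2q-2-p)/8\ge0$.
- If $2q-2<p$, then $(2q-2)\,\ell(2q-2)\ge\binom{q-1}2-d=p-2q+1\ge0$. This is positive when $r\ge p/2$. ∎

Call $\rho\in\{0,\dots,p\}^m$ *admissible* if $\rho\ne0$ and $\rho_j=0$ whenever $r_j=0$. Number the environments so that $h_j=h(\rho_j)$ is nondecreasing, and define
$$
E(\rho)=h_1+h_2+h_3-\sum_j\big(f_{q_j}(\rho_j)-\rho_j\big).
$$
Put $w_j=\kappa_j/N\in(0,1]$. Lemma 6 gives $-E(\rho)\ge\sum_jw_jh_j-h_1-h_2-h_3$, which can be written as
$$
-E(\rho)\ge\sum_{j\le3}(1-w_j)(h_3-h_j)+\sum_{j>3}w_j(h_j-h_3)+\Big(\sum_jw_j-3\Big)h_3 . \tag{6}
$$

### A.3 Part (i), and "if" in part (ii)

Let $\sum_jw_j>3$. Then $E(\rho)<0$ for every admissible $\rho$. Indeed, the last term of (6) is positive if $h_3>0$, and the middle term is positive if $h_3=0$.

A competitor with $Z\ne0$ has an admissible rank vector $\rho$. By Lemmas 5 and 4(c), the set
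$$
\{(Z,L)\in\mathcal Z_\rho\times\mathcal R:\ \operatorname{rank}(L_j-Z_j)\le r_j\text{ for all }j\}
$$
has dimension at most $\dim\mathcal R+E(\rho)<\dim\mathcal R$. Its projection to $\mathcal R$ is null, and there are finitely many $\rho$. This proves (i). Since $\kappa_j=d_j$ for $r_j\ge p/2$, it also proves the "if" part of (ii). ∎

### A.4 Linearization

Let $\mathcal E$ be the space of $\xi=(X,F,\Lambda)$ in which $X$ has zero diagonal, $F$ is symmetric with zero diagonal, and each $\Lambda_j$ is diagonal. Its dimension is $3N+mp$. On $\mathcal E\times\mathcal R$ define
$$
\mathcal F(\xi,L')=\big(F+(I+X)(D_j+\Lambda_j)(I+X)^T+L'_j\big)_j .
$$

Suppose that $\mathcal F(\xi,L')=\mathcal F(0,L)$, where $\xi$ is small, $X\ne0$ and each $L'_j$ is positive semidefinite. Then $B$ is not identifiable. To see this, let $M=T(I+X)^{-1}$, with the diagonal matrix $T$ chosen so that $I-B'=M(I-B)$ has unit diagonal. Then $B'\ne B$, condition (A) holds by continuity, and
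$$
(I-B')\Sigma_j(I-B')^T=M(\Sigma_e+F)M^T+T(D_j+\Lambda_j)T+ML_j'M^T .
$$
As $\Sigma_e$ is positive definite, moving a small multiple of $I$ from the first term to the second makes both positive definite. This is a model satisfying (A)–(C).

For $K_j\in\mathbb R^{p\times q_j}$ put
$$
H_j(\xi)=XD_j+D_jX^T+F+\Lambda_j,\qquad\Phi_K(\xi)=\big(K_j^TH_j(\xi)K_j\big)_j .
$$
The target of $\Phi_K$ has dimension $\sum_jd_j+mp$. If $K_j$ spans $\ker L_j$, then the differential of $\mathcal F$ at $(0,L)$ has kernel $\{(\xi,-H(\xi)):\xi\in\ker\Phi_K\}$, and its cokernel is that of $\Phi_K$.

Let $\mathcal K$ be the set of tuples $K$ of full column rank, and let
$$
\mathcal I_\rho=\{(K,\xi)\in\mathcal K\times\mathcal E:\ \xi\ne0,\ \Phi_K(\xi)=0,\ \operatorname{rank}H_j(\xi)=\rho_j\text{ for all }j\}.
$$
For $k\ne l$ we have
$$
((H_j)_{kl})_j=X_{kl}\delta_l+X_{lk}\delta_k+F_{kl}\mathbf 1 . \tag{7}
$$
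Under (D), any three of the $H_j$ therefore determine $X$, $F$ and their own $\Lambda_j$. In particular, only admissible $\rho$ occur. Lemma 4(a) and (b) give, over $\mathbb R$ and over $\mathbb C$,
$$
\dim\mathcal I_\rho\le\dim\mathcal K+E(\rho). \tag{8}
$$

**Lemma 7.** *Let all $d_j\geq 1$ and $\sum_jd_j<3N$. For every $D$ and almost every $K$, some $\xi\in\ker\Phi_K$ has $X\ne0$.*

*Proof.* The kernel has dimension at least $3N-\sum_jd_j>0$. Rank-one matrices span the symmetric matrices and $p\le\binom{q_j+1}2$. Hence $\Lambda_j\mapsto K_j^T\Lambda_jK_j$ is injective for almost every $K_j$. Kernel vectors with $X=0$ are then determined by $F$, so they span at most $N$ dimensions. This settles the case $\sum_jd_j<2N$.

Otherwise $\sum_j\kappa_j\ge N$, because $\kappa_j\ge d_j/2$. (For $r_j\geq1$ this follows from $p\ge q_j+1$.) When $X=0$, a single $H_j$ determines $F$. By Lemmas 4 and 6, the part of $\mathcal I_\rho$ with $X=0$ has dimension at most
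$$
\dim\mathcal K+\min_jh(\rho_j)-\sum_jw_jh(\rho_j)\le\dim\mathcal K .
$$
Its fibres over $\mathcal K$ are invariant under scaling $\xi$, so its projection is null. For almost every $K$, all nonzero kernel vectors thus have $X\ne0$. ∎

### A.5 "Only if" in part (ii)

Now all $r_j\ge p/2$, so $w_j=d_j/N<1$.

Suppose first that $\sum_jd_j<3N$. By (6) and $h_3\le N$, we have $E(\rho)\le3N-\sum_jd_j$. By (8), the kernel of $\Phi_K$ has at most this dimension for almost every $K$, so $\Phi_K$ is onto. For almost every $L$, the fibre of $\mathcal F$ through $(0,L)$ is then locally a manifold. By Lemma 7 it has a tangent vector with $X\ne0$, so $B$ is not identifiable.

Now let $\sum_jd_j=3N$, so that $\Phi_K$ is square. We find a point at which $\mathcal F$ folds over itself.

*Step 1: a complex point with one-dimensional kernel.* By (6), $E(\rho)\le0$. Equality forces all $h_j$ to be equal. By the strict part of Lemma 6, it also forces every $\rho_j\in\{0,p\}$. Hence $E(\rho)<0$ unless $\rho=\bar\rho=(p,\dots,p)$.

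Work over $\mathbb C$. By (8), the homogeneous polynomial $\det\Phi_K$ is not identically zero. Its zero set is a hypersurface. This hypersurface meets $\mathcal K$, because rank-deficient tuples have codimension at least two.

Also by (8), the $K$ whose kernel has dimension at least two form a set of codimension at least two. The same is true of the $K$ that occur in some $\mathcal I_\rho$ with $\rho\ne\bar\rho$. Therefore the Zariski-open set
$$
\mathcal O=\{(K,\xi)\in\mathcal I_{\bar\rho}:\dim\ker\Phi_K=1\}
$$
is nonempty.

*Step 2: a real point.* For invertible $H_j$, the map $K_j\mapsto K_j^TH_jK_j$ is a submersion on matrices of full rank. So $\mathcal I_{\bar\rho}$ projects submersively to the space of $\xi$, and the image of $\mathcal O$ contains a nonempty Zariski-open set. Since $2q_j\le p$, that set contains a real $\xi$ with $X\ne0$ for which each $H_j$ has at least $q_j$ eigenvalues of each sign.

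The fibre of $\mathcal I_{\bar\rho}$ over this $\xi$ has a real point. By Witt's theorem, it is a single orbit of the product of the complex orthogonal groups of the $H_j$. The real orthogonal groups are Zariski dense in the complex ones, so real points are Zariski dense in the fibre. Hence $\mathcal O$ contains a real point $(K,\xi)$ with $X\neq0$.

*Step 3: the fold.* We use the following standard normal form [17]. Let a smooth map between manifolds of equal dimension have a differential with one-dimensional kernel at some point. Suppose that its second derivative along a curve tangent to the kernel lies outside the image of the differential. Then the map is $(t,y)\mapsto(t^2,y)$ in suitable local coordinates.

We may assume that $K_j$ has orthonormal columns, and complete it to an orthogonal matrix $(U_j,K_j)$. Put $L_j^0=U_jM_jU_j^T$, with $M_j$ positive definite and still to be chosen. Let $(G_j)_j\ne0$ be a tuple of symmetric matrices orthogonal to the image of $\Phi_K$. The matrix $V_j=U_j^TH_jK_j$ has full column rank, since $H_j$ is invertible and $K_j^TH_jK_j=0$.

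Take a curve $L(t)$ in $\mathcal R$ through $L^0$ with velocity $-H(\xi)$. The Schur complement of the block $U_j^TL_j(t)U_j$ vanishes, so $K_j^T\ddot L_j(0)K_j=2V_j^TM_j^{-1}V_j$. Pairing the second derivative of $\mathcal F(t\xi,L(t))$ at $t=0$ with $(K_jG_jK_j^T)_j$ gives
$$
c+2\sum_j\operatorname{tr}\big(M_j^{-1}V_jG_jV_j^T\big),
$$
where $c$ does not depend on $M$. Some $V_jG_jV_j^T$ is nonzero, so we can choose $M$ to make this expression nonzero. The normal form then applies at $(0,L^0)$.

In the fold coordinates, $\partial X/\partial t\ne0$ at the base point. So $X$ takes different values at $(t,y)$ and $(-t,y)$ for small $y$ and small $t\ne0$.

Consider the $L$ near $L^0$ whose kernels satisfy $\det\Phi_K\ne0$. They form a nonempty open set. For each of them, the point $(0,L)$ has $t\ne0$, and its mirror point has the same image and $X\ne0$. Thus $B$ is not identifiable on a nonempty open set of loadings. ∎

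## B General ranks – Proof of Theorem 2

Let $\mathcal P$ be the manifold of all $\pi=(A,F,\Lambda,L)$ with $A$ invertible, $F$ symmetric, $\Lambda_j$ diagonal and $L\in\mathcal R$. Define
$$
\Psi(\pi)=(F+A\Lambda_jA^T+L_j)_j .
$$
This map is equivariant under the group of transformations $S_j\mapsto F_0+A_0S_jA_0^T$. Every $\pi$ is in a unique way the translate of a point $(I,0,D,L)$. At such a point, $d\Psi$ and $d\mathcal F$ have the same image, of dimension $\dim\mathcal R+\operatorname{rank}\Phi_K$.

We say that $\Phi$ is *generically injective* for $(q_1,\dots,q_m)$ if $\Phi_K$ is injective for almost every $(D,K)$. Its entries are polynomials in $(D,K)$, so one example suffices, and $D$ need not be positive in that example.

### B.1 Part (i)

For almost every $(D,L)$, the rank of $d\mathcal F$ at $(0,L)$ equals the maximal rank of $d\Psi$. Since $\mathcal F$ is a restriction of $\Psi$, its rank is then constant near $(0,L)$. The fibre through this point is locally a manifold whose tangent space is the kernel. Lemma 7 and Section A.4 show that $B$ is not identifiable. ∎

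### B.2 From local to global uniqueness

**Lemma 8.** *Suppose that, for each $i$, $\Phi$ is generically injective after $q_i$ is replaced by $q_i-1$. Then, for almost every $(D,L)$, every competitor has $Z=0$.*

*Proof.* The image of $d\Psi$ at $\pi$ is $\mathcal L_\pi+\mathcal T_\pi$. Here $\mathcal L_\pi$ comes from varying $(A,F,\Lambda)$ and has dimension at most $3N+mp$, while $\mathcal T_\pi$ is the tangent space of $\mathcal R$. Put $n=3N+mp+\dim\mathcal R$. By hypothesis, $d\Psi$ has rank $n$ almost everywhere. The sum is direct wherever the rank is $n$.

Let $\mathcal S$ be the set of all right-hand sides of (3). It has dimension $n$. Let $\mathcal N$ be the closure of the union of the following sets:

- the tuples that have a representation with some $\operatorname{rank}L_j'<r_j$;
- the images of points where $d\Psi$ has rank less than $n$;
- the points of $\mathcal S$ near which it is not a smooth $n$-dimensional manifold.

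Then $\mathcal N$ is invariant under the group and has dimension less than $n$. Hence $D+L\notin\mathcal N$ for almost every $(D,L)$.

Call $(D,L)$ *good* if $D+L\notin\mathcal N$ and if, for each $i$, $\Phi_K$ remains injective when $\ker L_i$ is replaced by some hyperplane $\ker L_i\cap v_i^\perp$ of it. Good pairs form an open set of full measure. Take a good pair, put $\pi=(I,0,D,L)$, and let $\pi'$ be a competitor. Then $\pi'\in\mathcal P$, and
$$
\mathcal L_\pi\oplus\mathcal T_\pi=\mathcal L_{\pi'}\oplus\mathcal T_{\pi'},
$$
because both sides equal the tangent space of $\mathcal S$.

Let $u$ lie in the range of $L_i'$. Let $G$ be the tuple with $G_i=uv_i^T+v_iu^T$ and all other components zero. It lies in $\mathcal T_{\pi'}$, so $G=H(\xi)+G'$ with $G'\in\mathcal T_\pi$. Both $G$ and $G'$ vanish as forms on $\ker L_i\cap v_i^\perp$ and on the other kernels. Injectivity gives $\xi=0$, and so $K_i^TG_iK_i=0$. As $K_i^Tv_i\ne0$, this forces $K_i^Tu=0$. Therefore $\ker L_i'=\ker L_i$ for all $i$, and $\mathcal T_{\pi'}=\mathcal T_\pi$.

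Now move $L$ along any smooth curve in $\mathcal R$, keeping $D$ fixed. Since $\Psi$ is a submersion onto $\mathcal S$ at $\pi'$, the competitor can be continued smoothly. The derivative of $Z(t)=L(t)-L'(t)$ at zero lies in $\mathcal T_{\pi'}$. By (4) it also lies in $\mathcal L_{\pi'}$, so it vanishes.

The pairs $(D,L(t))$ are good for small $t$, and hence $Z_j(t)K_j(t)=0$. Differentiating gives $Z_j(0)\dot K_j(0)=0$. The matrix $\dot K_j(0)$ can be chosen arbitrarily, so $Z_j(0)=0$. ∎

### B.3 Part (ii)

Write $H[I,I']$ for the submatrix with rows in $I$ and columns in $I'$. The next lemma lets two environments share the work of one in any proportion.

**Lemma 9.** *Let $I,I'$ be disjoint sets of $b$ variables, and let $0<a<b$. For almost all $D$, $V\in\mathbb R^{b\times a}$ and $W\in\mathbb R^{b\times(b-a)}$, the equations*
$$
H_1[I,I']=H_2[I,I']=0,\qquad H_3[I,I']\,W=0,\qquad V^TH_4[I,I']=0
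$$
*imply $X_{kl}=X_{lk}=F_{kl}=0$ for all $k\in I$ and $l\in I'$.*

*Proof.* One example suffices. Let $D_1$ be zero and $D_2$ the identity. The first two equations give $F_{kl}=0$ and $X_{lk}=-X_{kl}=:Y_{kl}$.

Number each of $I$ and $I'$ by $1,\dots,b$, and let $t$ be large. On $I$, give $D_3$ and $D_4$ the entries $t^{2k}$. On $I'$, give them the entries $-y_l$ and $-y_l'$ respectively. Let $W$ have rows $\tau_lw_l$ and $V$ have rows $t^kv_k$, where any $b-a$ of the $w_l$ are independent and any $a$ of the $v_k$ are independent. The remaining equations are
$$
\sum_l\tau_l(t^{2k}+y_l)\,Y_{kl}\,w_l=0\quad(\text{all }k),\qquad
\sum_kt^k(t^{2k}+y'_l)\,Y_{kl}\,v_k=0\quad(\text{all }l).
$$
Let $\omega_{kl}$ be the first scalar coefficient of $Y_{kl}$ divided by the second.

Put $G=\{(k,l):(k-l)\bmod b<b-a\}$. Every row and column of $G$ has $b-a$ elements. For each $l$, either $G_l=\{k:(k,l)\in G\}$ or its complement is an interval. Choose the parameters accordingly.

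- If $G_l$ is an interval with midpoint $c$, take $y_l=0$, $y_l'=t^{2c}$ and $\tau_l=t^{c+(b-a)/2}$. Then $\omega_{kl}\asymp t^{(b-a)/2-|k-c|}$.
- Otherwise let $c$ be the midpoint of the complement. Take $y_l=t^{2c}$, $y'_l=t^{2b}$ and $\tau_l=t^{2b-c-a/2}$. Then $\omega_{kl}\asymp t^{|k-c|-a/2}$.

As $t\to\infty$, we get $\omega_{kl}\to\infty$ on $G$ and $\omega_{kl}\to0$ off $G$. Rescale each unknown so that the larger of its two coefficients is one. The system then converges to
$$
\sum_{l:(k,l)\in G}Y_{kl}w_l=0\quad(\text{all }k),\qquad\sum_{k:(k,l)\notin G}Y_{kl}v_k=0\quad(\text{all }l).
$$
This has only the zero solution. The same therefore holds for large finite $t$. ∎

**Lemma 10.** *Let $m\ge3$, $\theta=\sqrt{3/m}$ and $b=\lceil\sqrt p\,\rceil$. If all $q_j\ge\theta b^2+4b$, then $\Phi$ is generically injective.*

*Proof.* In this proof the $K_j$ are arbitrary matrices with $q_j$ columns. We may assume $p=b^2$, since injectivity passes to the $\xi$ supported on a subset of the variables. Split the variables into $b$ blocks of size $b$.

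Let $P(n;q_1,\dots,q_m)$ be the statement that $\Phi$ is generically injective on those $\xi$ whose $X$ and $F$ are supported on the rows and columns of the first $n$ blocks. As in Lemma 7, $P(0;q)$ holds if all $q_j\ge2b$.

We use the following balancing fact twice. Suppose that amounts in $[0,b]$ are handed out in rounds, with larger amounts going to recipients with smaller totals. Then the totals never differ by more than $b$, so each is at most the average plus $b$.

Write $\sigma=\lceil m\theta b\rceil=sb+a$ with $0\le a<b$. Then $s\ge3$, $\sigma\le mb$ and $\theta\sigma\ge3b$. An *allocation* $(a_j)$ gives $b$ to $s$ environments, called full. If $a>0$, it gives $a$ to one further environment, called partial. All others get zero.

*Claim. Let $(a_j)$ be an allocation, and suppose that $q_j'=q_j-a_j\ge\theta bn+2b$ for all $j$. Then $P(n;q')$ implies $P(n+1;q)$.*

Let $I$ be block $n+1$. Take $K_j=(V_j,W_j)$, where $V_j$ has $a_j$ columns supported on $I$ and $W_j$ has $q_j'$ columns. A kernel vector satisfies
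$$
V_j^TH_jW_j=0\qquad\text{and}\qquad W_j^TH_jW_j=0 .
$$
The first family involves only the entries of $X$ and $F$ with an index in $I$, and the $(\Lambda_j)_{kk}$ with $k\in I$ and $a_j>0$. We show that it forces all these unknowns to vanish for one choice of $(D,V,W)$, and hence for almost every choice. The second family and $P(n;q')$ then give $\xi=0$.

We choose every nonzero column of $W_j$ to be supported on one block and otherwise generic. Each environment puts $b$ columns on $I$. Each of the $n$ earlier blocks $I'$ is treated in one of two ways.

1. Three full environments each put $b$ columns on $I'$.
2. Two full environments and the partial one each put $b$ columns on $I'$, and a third full environment puts $b-a$.

In both cases the entries of $X$ and $F$ between $I$ and $I'$ vanish, by (7) in the first case and by Lemma 9 in the second. These are finitely many generic conditions, so they hold simultaneously. The columns on $I$ give $H_j[I,I]=0$ for the full environments, so $X$ and $F$ vanish within $I$. They then give $(\Lambda_j)_{kk}=0$ for $k\in I$ and $a_j>0$, because row $k$ of $V_j$ is nonzero.

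It remains to count columns. If $a>0$, treat $\lceil\theta n\rceil$ blocks in the second way, and otherwise none. On the earlier blocks, the partial environment uses at most $\theta bn+b$ columns. The full environments together use at most
$$
(3b-\theta a)n\le s\,\theta bn .
$$
By balancing, each of them uses at most $\theta bn+b$. With the $b$ columns on $I$, no environment needs more than $q_j'$. This proves the claim.

Apply the claim $b$ times, with balanced allocations. After $t\le b$ allocations, each $q_j$ has decreased by at most $t\sigma/m+b\le\theta bt+2b$. It is therefore still at least $\theta b(b-t)+2b$. This is what the claim requires at each step, and at $t=b$ it gives the base case. ∎

Under the hypothesis of (ii), we have $\theta p+7\sqrt p\le q_j\le p$. Hence $m\ge4$ and $p\ge49$. Since $b^2\le p+2\sqrt p$ and $b\le\sqrt p+1$,
$$
\theta b^2+4b\le\theta p+6\sqrt p+4\le q_j-1 .
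$$
Lemmas 10 and 8 now prove (ii). ∎

### B.4 Part (iii)

By Lemma 8, it suffices to prove the following lemma and apply it with one rank increased by one. Its starting point is a linearized form of Strassen's commutation equations [18].

**Lemma 11.** *Let $m=4$ and $R=\sum_jr_j$. If $p\ge2R+1$, then $\Phi$ is generically injective.*

*Proof.* Let $\epsilon_j$ be the unit vectors of $\mathbb R^4$. Choose linear maps $\pi_j:\mathbb R^4\to\mathbb R^2$ with kernel $\operatorname{span}(\epsilon_j,\mathbf 1)$ such that
$$
\det(\epsilon_j,\mathbf 1,\delta,\delta')=(\pi_j\delta)^TJ\,\pi_j\delta',\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
By (7),
$$
\sum_j(H_j)_{kl}\,(\pi_j\delta_k)^TJ\,\pi_j\delta_l=0\qquad\text{for all }k,l. \tag{9}
$$
For $i\ne j$, the maps $\pi_i$ and $\pi_j$ send $(x,y,z)\in\mathbb R^4/\mathbb R\mathbf 1$ to $(x,z)$ and $(y,z)$ in suitable coordinates. Hence the tensors $\pi_i\delta\otimes\pi_j\delta$ span $\mathbb R^2\otimes\mathbb R^2$. For generic $D$, any four of the $\pi_i\delta_k\otimes\pi_j\delta_k$ are therefore independent, and so are any two of the $\pi_j\delta_k$. Fix such a $D$.

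Let $u_1,\dots,u_R$ list bases of the spaces $\ker K_j^T$, with $u_\alpha$ belonging to environment $j(\alpha)$. A kernel vector of $\Phi_K$ has
$$
H_j=\sum_{\alpha:j(\alpha)=j}(u_\alpha y_\alpha^T+y_\alpha u_\alpha^T)
$$
for some $y_\alpha\in\mathbb R^p$. Then (9) is a linear system in $y$. The $y$ with $H=0$ form a space of solutions of dimension $\sum_j\binom{r_j}2$. By semicontinuity, it suffices to find one $u$ for which the solution space has at most this dimension. For generic $u$ we then get $H=0$, and $\xi=0$ by (7).

Let $u_\alpha$ be the indicator vector of $\{2\alpha-1,2\alpha,2R+1\}$. Put $v_{\alpha k}=\pi_{j(\alpha)}\delta_k$, and define vectors in $(\mathbb R^2)^R$ by
$$
a_k=(u_{\alpha k}v_{\alpha k})_\alpha,\qquad b_k=(y_{\alpha k}Jv_{\alpha k})_\alpha .
$$
Equation (9) becomes $a_k^Tb_l=a_l^Tb_k$. Since $a_1,\dots,a_{2R}$ is a basis, there is a symmetric matrix $S$ with $b_k=Sa_k$ for all $k$, and $S$ determines $y$. Write $S_{\beta\alpha}$ for its $2\times2$ blocks. As $v^TJv=0$ for every $v$,
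$$
\sum_\alpha u_{\alpha k}\,v_{\beta k}^TS_{\beta\alpha}v_{\alpha k}=0\qquad\text{for all }\beta,k. \tag{10}
$$

Let $\alpha\ne\beta$. By (10) and the symmetry of $S$, we have $v_{\beta k}^TS_{\beta\alpha}v_{\alpha k}=0$ for the four indices $k\in\{2\alpha-1,2\alpha,2\beta-1,2\beta\}$. So $S_{\beta\alpha}=0$ if $j(\alpha)\ne j(\beta)$, and $S_{\beta\alpha}$ is skew-symmetric if $j(\alpha)=j(\beta)$.

Now (10) gives $v_{\beta k}^TS_{\beta\beta}v_{\beta k}=0$ for $k\in\{2\beta-1,2\beta,2R+1\}$. A binary quadratic form that vanishes in three directions is zero, so $S_{\beta\beta}=0$. At most $\sum_j\binom{r_j}2$ parameters remain. ∎

## C Number of environments – Proof of Corollary 3

Let $d\le0$. For almost every $K_j$, the map $\Lambda_j\mapsto K_j^T\Lambda_jK_j$ is onto. So $\mathcal F$ is a submersion in the variables $(\Lambda,L')$ alone. By the implicit function theorem, every small $X$ occurs in the fibre through $(0,L)$. Thus $B$ is not identifiable, whatever $m$ is. Now let $d\ge1$.

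(i) The lower bound is Theorem 2(i). Condition (D) holds for almost every $D$, so Theorem 1(i) gives
$$
m^*\le1+\max\Big\{\frac{3N}{d},\ \frac{6(p-1)}{q-2}\Big\}.
$$
Since $p\ge q+1$, we have $2d\le(q+1)(q-2)$. Therefore
$$
\frac{6(p-1)}{q-2}-\frac{3N}d\le\frac{3(p-1)(2q+2-p)}{(q+1)(q-2)}\le\frac{3q}{q-2}=3+\frac6{q-2}.
$$
The second inequality holds because two integers with sum $2q+1$ have product at most $q(q+1)$.

(ii) The first statement follows from Theorem 1(ii) and Fubini's theorem. The second follows from Theorem 2(iii), together with Theorem 2(i) and $d<N$.

(iii) For $r\ge p/2$, use (ii). For $r<p/2$ and large $p$, Theorem 2 gives
$$
\Big\lceil\frac{3N}d\Big\rceil\le m^*\le\Big\lceil\frac{3p^2}{(q-7\sqrt p)^2}\Big\rceil .
$$
The two fractions differ by $O(p^{-1/2})$, uniformly in $r$. So the two bounds differ by at most one, and they agree unless $3N/d$ is within $O(p^{-1/2})$ of an integer. In this range $3N/d$ is bounded, and it increases by at least $3/p$ when $r$ increases by one. Hence there are $O(\sqrt p)$ exceptional values of $r$.

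(iv) We have $d/N\to(1-\gamma)^2$. The two statements follow from parts (ii) and (i) of Theorem 2. ∎
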